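# On Rates of Hausdorff Convergence Inherited by Convex Vector Optimization Problems from Their Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector optimization problem with finite convex objectives and a closed convex feasible region is well-posed whenever all of its weighted-sum scalarizations are. We determine which rates of convergence are inherited in the same way, when no uniformity in the weight is assumed. If the approximate solution sets of every scalarization converge linearly in the Hausdorff distance, then so do the approximate weakly efficient sets, and the upper image is a polyhedron. No slower rate is inherited. Even for two smooth objectives whose scalarizations all have quadratic growth, the vector problem may converge arbitrarily slowly. In the converse direction, consider well-posed problems with solvable scalarizations, $l\ge2$ objectives and at least $l+1$ variables. We show that their sets of well-posed weights are exactly the $F_{\sigma\delta}$ subsets of the simplex.

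**Keywords** Well-posedness · Weakly efficient solution · Hausdorff distance · Weak sharp minima · Scalarization

## 1 Introduction

In a *convex vector optimization problem* (CVOP), finitely many finite convex functions on a Euclidean space are minimized simultaneously over a nonempty, closed and convex set. The weakly efficient solutions are the minimizers of the weighted sums of the objectives, so it is natural to study the problem one weighted sum at a time.

Deng [1] and Kettner and Deng [2] showed that this approach works for well-posedness. Well-posedness does not say how fast approximate solutions approach exact ones, and we ask for the quantitative counterpart. *If the approximate solution sets of every scalarization converge at a given rate, with a constant depending on the weight, at what rate do those of the vector problem converge?*

Existing results on rates are mainly of two kinds. Those of the first kind assume special data. Global weak sharp minima, that is, a linear rate, were established for linear problems by Deng and Yang [3] and for cone-convex piecewise linear problems by Zheng and Yang [4]. Hölder estimates are available for strongly convex objectives (Tanabe, Fukuda, and Yamashita [5]) and for polynomial data (Pham, Truong, and Yao [6]). Those of the second kind characterize linear error bounds for linear objectives in terms of a merit function of the vector problem itself (Liu, Ng, and Yang [7], Han [8]). We know of no result that assumes only a rate for each separate scalarization.

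The closest work is [2]. Its Theorem 3.1 identifies well-posedness of a scalarization with Hausdorff convergence of its approximate solution sets. Its Theorem 3.2 and Corollary 3.3 pass from the scalarizations to the vector problem, the latter under an extra condition on the images of the solution sets. Its Example 3.1 shows that the converse can fail at one weight, for objectives that are convex on the feasible region only.

We show that the linear rate is inherited, without any assumption of polyhedrality, compactness or Lipschitz continuity (Theorem 3.1). For the componentwise order, this contains the results of [3, 4] just quoted. The polyhedral upper image, which comes from the data in those papers, is here a conclusion. In contrast, any slower rate for the scalarizations is compatible with arbitrarily slow convergence for the vector problem (Theorem 3.2). Together these results characterize the inherited rates (Corollary 3.1). Finally, for problems with solvable scalarizations and more variables than objectives, we determine exactly on which sets of weights the converse can fail (Theorem 3.3).

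## 2 Preliminaries

We consider
$$(\mathcal P)\qquad \min F(x)=(f_1(x),\dots,f_l(x))\quad\text{subject to } x\in X\subset\mathbb R^m .$$
Unless we say otherwise, $(\mathcal P)$ is a CVOP. Let $\Lambda$ be the unit simplex of $\mathbb R^l$, with vertices $e_1,\dots,e_l$. For $\lambda\in\Lambda$, the problem $(\mathcal P(\lambda))$ is to minimize $f_\lambda:=\lambda^TF$ over $X$. Put
$$v(\lambda):=\inf_X f_\lambda,\qquad D:=\{\lambda\in\Lambda: v(\lambda)>-\infty\}.$$
For $\lambda\in D$ and $\epsilon\ge0$, put
$$g_\lambda:=f_\lambda-v(\lambda),\qquad S_\lambda(\epsilon):=\{x\in X:g_\lambda(x)\le\epsilon\},\qquad S_\lambda:=S_\lambda(0).$$
The $\epsilon$-weakly efficient set, denoted by $\mathrm{WEff}(\epsilon,F,X)$ in [2], is
$$W(\epsilon):=\{x\in X:\text{ no } y\in X \text{ satisfies } f_i(y)+\epsilon<f_i(x)\text{ for all } i\}.$$
We write $W:=W(0)$. The set of efficient (Pareto) solutions is denoted by $\mathrm{Eff}$, and the convex set $F(X)+\mathbb R^l_+$ is called the *upper image*.

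**Proposition 2.1** [9, Theorem 2.1] *For every $\epsilon\ge0$, we have $W(\epsilon)=\bigcup_{\lambda\in D}S_\lambda(\epsilon)$.*

This follows by separating $F(x)-\epsilon(1,\dots,1)-\operatorname{int}\mathbb R^l_+$ from the upper image, so it needs convexity of the $f_i$ only on $X$.

**Definition 2.1** When $S_\lambda$ and $W$ are nonempty, we set
$$h_\lambda(\epsilon):=\sup_{x\in S_\lambda(\epsilon)}\operatorname{dist}(x,S_\lambda),\qquad H(\epsilon):=\sup_{x\in W(\epsilon)}\operatorname{dist}(x,W),$$
$$M(\epsilon):=\sup\{\operatorname{dist}(x,W):x\in X,\ \operatorname{dist}(F(x),F(W))\le\epsilon\}.$$

Thus $h_\lambda(\epsilon)=\operatorname{Haus}(S_\lambda(\epsilon),S_\lambda)$ and $H(\epsilon)=\operatorname{Haus}(W(\epsilon),W)$. All limits and $O$-symbols involving $\epsilon$ refer to $\epsilon\downarrow0$. In the terminology of [2], $(\mathcal P(\lambda))$ is *well-posed* if and only if $S_\lambda\ne\emptyset$ and $h_\lambda(\epsilon)\to0$. Likewise, $(\mathcal P)$ is *well-posed* if and only if $M(\epsilon)\to0$. We always have
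$$M(\epsilon)\le H(\epsilon). \tag{1}$$
Indeed, if $x\in X\setminus W(\epsilon)$, then some $y\in X$ improves every objective at $x$ by more than some $\epsilon'>\epsilon$. No point $a$ with $\|F(a)-F(x)\|\le\epsilon'$ can then be weakly efficient.

**Definition 2.2** A *rate* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(\epsilon)\to0$. We call $(\mathcal P(\lambda))$ *sharp* if it has weak sharp minima in the sense of Burke and Ferris [10], that is, if $S_\lambda\neq\emptyset$ and there is $\kappa_\lambda\geq0$ with
$$\operatorname{dist}(x,S_\lambda)\le\kappa_\lambda\, g_\lambda(x)\quad\text{for all }x\in X. \tag{2}$$

By Hoffman's error bound [11], a polyhedral convex function that is bounded below on a nonempty polyhedron has weak sharp minima there. The next standard observation identifies sharpness with the linear rate. It uses continuity and convexity only on $X$.

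**Proposition 2.2** *Suppose that $S_\lambda\ne\emptyset$. Then the following are equivalent: $(\mathcal P(\lambda))$ is sharp; $h_\lambda(\epsilon)=O(\epsilon)$; $\liminf h_\lambda(\epsilon)/\epsilon<\infty$.*

*Proof* Only the passage from the last condition to the first needs an argument. Let $x\in X\setminus S_\lambda$, let $a$ be its projection onto $S_\lambda$, and let $0<\epsilon\le g_\lambda(x)$. For $t=\epsilon/g_\lambda(x)$, the point $a+t(x-a)$ lies in $S_\lambda(\epsilon)$, at distance $t\operatorname{dist}(x,S_\lambda)$ from $S_\lambda$. Hence (2) holds with $\kappa_\lambda=\liminf h_\lambda(\epsilon)/\epsilon$. □

## 3 Main Results

We begin with convergence without a rate. Corollary 3.3 of [2] obtains it under the additional condition
$$\operatorname{Haus}\big(F(W(\epsilon)),F(W)\big)\to0. \tag{3}$$
The idea of [2, Lemma A.1], applied to approximate solutions, shows that (3) can be omitted.

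**Proposition 3.1** *Suppose that $(\mathcal P)$ is a CVOP and that $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda$. Then $H(\epsilon)\to0$.*

*Proof* Otherwise, by Proposition 2.1, there are $\epsilon_n\to0$, $\lambda_n\to\lambda$ and $x_n\in S_{\lambda_n}(\epsilon_n)$ with $\operatorname{dist}(x_n,W)$ bounded away from zero. Put $t_n:=1-\min\{\lambda_{n,i}/\lambda_i:\lambda_i>0\}$, so that $t_n\to0$. The vector $\lambda_n-(1-t_n)\lambda$ is nonnegative, and its entries sum to $t_n$. Fix $a\in S_\lambda$. The inequality $f_{\lambda_n}(x_n)\le f_{\lambda_n}(a)+\epsilon_n$ gives
$$(1-t_n)g_\lambda(x_n)\le\epsilon_n+t_n\max_i g_{e_i}(a)\to0 .$$
Thus $\operatorname{dist}(x_n,W)\le\operatorname{dist}(x_n,S_\lambda)\to0$, a contradiction. □

This argument yields no rate, because $t_n$ is unrelated to $\epsilon_n$. Nor can we take a supremum of the constants in (2). For instance, let $F(s,z)=(s+\|z\|+\|z\|^2,\,-s)$ on $[0,1]\times\mathbb R^2$. Every scalarization is sharp, but the best constants $\kappa_\lambda$ are unbounded.

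Instead, we show that finitely many weights suffice. The following lemma is a form of the exact perturbation property of Mangasarian and Meyer [12]; see also Friedlander and Tseng [13]. We state it for optimal values, since the infimum over $S_\lambda$ need not be attained.

**Lemma 3.1** *Suppose that $(\mathcal P)$ is a CVOP, that $(\mathcal P(\lambda))$ is sharp, and that $\mu\in\Lambda$ satisfies $\alpha:=\inf_{S_\lambda}f_\mu>-\infty$. Then there is $K\ge0$ such that*
$$f_\mu(x)+Kg_\lambda(x)\ge\alpha\quad\text{for all }x\in X, \tag{4}$$
*and*
$$v((1-t)\lambda+t\mu)=(1-t)v(\lambda)+t\alpha\quad\text{for }0\le t\le 1/(1+K). \tag{5}$$

*Proof* The open convex set $\{(x,r)\in\mathbb R^m\times\mathbb R:r>f_\mu(x)\}$ does not meet $S_\lambda\times\{\alpha\}$. A separating hyperplane cannot be vertical, because $f_\mu$ is finite everywhere. Hence there is an affine function $\varphi$ with $\varphi\le f_\mu$ on $\mathbb R^m$ and $\varphi\ge\alpha$ on $S_\lambda$. If $L$ is its Lipschitz constant, then
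$$f_\mu(x)\ge\alpha-L\operatorname{dist}(x,S_\lambda)\ge\alpha-L\kappa_\lambda g_\lambda(x)\quad\text{for }x\in X.$$
This is (4) with $K=L\kappa_\lambda$. Consequently, on $X$,
$$(1-t)f_\lambda+tf_\mu\ge(1-t)v(\lambda)+t\alpha+(1-t-tK)g_\lambda .$$
This gives one inequality in (5). Taking the infimum over $S_\lambda$ gives the other. □

Our first main result combines this lemma with Lemma A.1 of Appendix A. Its assumption on $D$ holds automatically when each $f_i$ is bounded below on $X$, since then $D=\Lambda$.

**Theorem 3.1** *Suppose that $(\mathcal P)$ is a CVOP, that $D$ is a nonempty polytope, and that $(\mathcal P(\lambda))$ is sharp for every $\lambda\in D$. Then the following hold.*

(a) *There is a finite set $V\subset D$ such that $W(\epsilon)=\bigcup_{\lambda\in V}S_\lambda(\epsilon)$ for all $\epsilon\ge0$. In particular,*
$$M(\epsilon)\le H(\epsilon)\le\max_{\lambda\in V}h_\lambda(\epsilon)\le\Big(\max_{\lambda\in V}\kappa_\lambda\Big)\epsilon\quad\text{for all }\epsilon\ge0. \tag{6}$$

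(b) *The upper image is the polyhedron $\{y\in\mathbb R^l:\lambda^Ty\ge v(\lambda)\text{ for all }\lambda\in V\}$.*

(c) *If $\mathrm{Eff}\ne\emptyset$, then $\mathrm{Eff}$ is a finite union of sets $S_\lambda$, and there is $\kappa\geq 0$ with*
$$\operatorname{dist}(x,\mathrm{Eff})\le\kappa\operatorname{dist}(F(x),F(\mathrm{Eff}))\quad\text{for all }x\in X.$$

*Proof* (a) The function $v$ is finite and concave on $D$. For $\lambda,\mu\in D$, we have $\inf_{S_\lambda}f_\mu\ge v(\mu)>-\infty$. So, by (5), $v$ is affine on an initial part of the segment from $\lambda$ to $\mu$. By Lemma A.1, applied to $-v$, the set $D$ is a finite union of simplices on each of which $v$ is affine. Let $V$ be the set of their vertices.

For fixed $x$, the function $\lambda\mapsto g_\lambda(x)$ is affine on each of these simplices. It therefore attains its minimum over $D$ at a point of $V$. Proposition 2.1 now gives the formula for $W(\epsilon)$. Then (6) follows from (1), (2) and the inclusions $S_\lambda\subset W$.

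(b) Denote the upper image by $U$ and its closure by $Q$. By separation,
$$Q=\{y:\lambda^Ty\ge v(\lambda)\text{ for all }\lambda\in D\}. \tag{7}$$
As in (a), we may replace $D$ by $V$ here. It remains to prove that $U=Q$. Since $U$ is convex, it contains $\operatorname{int}Q$. So it suffices to show that $U$ contains the relative interior of each nonempty proper face $Q'$ of $Q$.

As $Q$ is a polyhedron, $Q'=\{y\in Q:\lambda^Ty=v(\lambda)\}$ for some $\lambda\in D$. Let $\mu$, $\alpha$ and $K$ be as in Lemma 3.1. Since $\mu+K\lambda\ge0$, inequality (4) gives
$$\mu^Ty+K(\lambda^Ty-v(\lambda))\ge\alpha\quad\text{for all }y\in Q.$$
Hence $\mu^Ty\ge\alpha$ on $Q'$. Formula (7), with $S_\lambda$ in place of $X$, now shows that $Q'\subset\operatorname{cl}(F(S_\lambda)+\mathbb R^l_+)$.

Write $y\in Q'$ as $\lim(F(a_n)+z_n)$, with $a_n\in S_\lambda$ and $z_n\ge0$. Then $\lambda^Tz_n\to0$. So the limit is unchanged if we replace by zero the entries of $z_n$ with $\lambda_i>0$. The modified points lie in $U\cap Q'$. This convex set is therefore dense in $Q'$, and so it contains $\operatorname{ri}Q'$.

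(c) A point $a\in X$ is efficient if and only if $F(a)$ is a minimal point of $Q$. A point of a polyhedron is minimal if and only if it minimizes $\lambda^Ty$ over the polyhedron for some strictly positive $\lambda$ [14]. Only finitely many faces arise as such sets of minimizers. Choose one strictly positive $\lambda\in D$ for each of them. Then $\mathrm{Eff}$ is the union of the corresponding sets $S_\lambda$. If $a$ lies in one of these sets and $x\in X$, then
$$\operatorname{dist}(x,\mathrm{Eff})\le\kappa_\lambda\lambda^T(F(x)-F(a))\le\kappa_\lambda\|F(x)-F(a)\|.$$
Taking the largest of these constants and the infimum over $a$ completes the proof. □

*Remark 3.1* The proofs of Lemma 3.1 and Theorem 3.1 remain valid when $\mathbb R^m$ is replaced by a normed space on which the $f_i$ are continuous and convex. If the $f_i$ and $X$ are polyhedral and $W\neq\emptyset$, then $D$ is a nonempty polytope by linear programming duality, and sharpness follows from [11]. This recovers the global weak sharp minima of [3, 4] for the componentwise order. The passage from finitely many weights to an error bound is the idea of [3]. The new point is that sharpness alone produces the finite set of weights.

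The assumption on $D$ cannot be omitted.

*Example 3.1* Let $p$ be the piecewise linear interpolant of $s^2$ at the integers, and let $F(s,y)=(-s,\,p(s)+|y|)$ on $X=[0,\infty)\times\mathbb R$. Then $D=\Lambda\setminus\{e_1\}$. For $\lambda\in D$, the function $f_\lambda$ is coercive on $X$ and polyhedral on bounded boxes. So $(\mathcal P(\lambda))$ is sharp by [11] and Proposition 2.2. Here $W=[0,\infty)\times\{0\}$, and
$$\big\|F(n,1)-F\big(n+\tfrac1{2n+1},0\big)\big\|=\tfrac1{2n+1}.$$
Thus $(\mathcal P)$ is not even well-posed.

We turn to slower rates. Fix a rate $\rho$, put $r_n:=2^{-n}$ for $n\ge0$, and choose $1\ge\epsilon_0>\epsilon_1>\cdots$ tending to zero with $\rho(\epsilon_n)\le r_{n+1}$. Suppose that a problem in two variables satisfies, for all $n\ge1$,
$$\begin{gathered}(r_n,0)\in W,\qquad (r_n,r_n)\in X,\qquad \operatorname{dist}((r_n,r_n),W)\ge r_n,\\ \|F(r_n,r_n)-F(r_n,0)\|\le\epsilon_n .\end{gathered} \tag{8}$$
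For $n\geq0$ and $\epsilon_{n+1}\le\epsilon\le\epsilon_n$, we then have $M(\epsilon)\ge r_{n+1}\ge\rho(\epsilon)$. Hence (8) implies
$$H(\epsilon)\ge M(\epsilon)\ge\rho(\epsilon)\quad\text{for all sufficiently small }\epsilon>0. \tag{9}$$

The next lemma supplies objectives on the triangle $T:=\{(s,y):|y|\le s\le1\}$ for which (8) can be verified.

**Lemma 3.2** *Suppose that $\psi:[0,\infty)\to\mathbb R$ is continuous and strictly convex, with $\psi(0)=0$. Let $L_n$ be an affine function supporting $\psi$ at $r_n$. Then there are $b_n\in(0,\epsilon_n]$ such that*
$$G(s,y):=\sup_{n\ge0}\,\{L_n(s)+b_n|y|\}$$
*has the following properties.*

(a) *$G$ is convex and continuous on $T$, $G(0,0)=0$, and $G(r_n,y)=\psi(r_n)+b_n|y|$ for $|y|\le r_n$.*

(b) *If $\alpha>0$, $\beta\in\mathbb R$, and $\alpha G(s,y)+\beta s$ takes a negative value on $T$, then this function has weak sharp minima on $T$, and all its minimizers have $y=0$.*

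*Proof* The function $\psi-L_n$ is positive on the compact set $\{0\}\cup\{r_k:k\ne n\}$. Choose $b_n\in(0,\epsilon_n]$ not exceeding its minimum there. This gives the formula for $G(r_n,y)$.

For $n>k$, the slope of $L_n$ is smaller than that of $L_k$, so $L_n(s)+b_n\le L_k(s)$ for $s\ge r_k$. Thus on $T_k:=T\cap\{s\ge r_k\}$, the supremum is a maximum over $n\le k$. In particular, $G$ is polyhedral on $T_k$, and $G(s,y)>G(s,0)$ there when $y\ne0$.

We also have $G(s,y)\le\psi(s)+|y|$ on $T$, and $L_n(0)\ge2\psi(r_n)-\psi(2r_n)\to0$. Hence $G(0,0)=0$. Since $G$ is lower semicontinuous, the upper bound shows that it is continuous at the origin relative to $T$. This proves (a).

In (b), continuity at the origin shows that, for small $\epsilon$, all $\epsilon$-minimizers lie in one $T_k$. So the minimizers have $y=0$, and sharpness follows from [11] and Proposition 2.2. □

Our second main result shows that a single nonsharp weight can destroy every rate, and that smoothness does not help.

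**Theorem 3.2** *Suppose that $\rho$ is a rate.*

(a) *Let $\omega$ be a rate with $\omega(\epsilon)/\epsilon\to\infty$. There is a CVOP with $l=m=2$, $X=T$ and $F$ Lipschitz such that $h_{e_1}=O(\omega)$, every other scalarization is sharp, and (9) holds.*

(b) *There is a CVOP with $l=m=2$, $X=\mathbb R^2$ and $F$ of class $C^\infty$ such that $S_\lambda\ne\emptyset$ and $h_\lambda(\epsilon)=O(\sqrt\epsilon)$ for every $\lambda\in\Lambda$, and (9) holds.*

*Proof* (a) For $t>0$, put $\sigma(t):=\sup(\{0\}\cup\{\epsilon\in(0,1]:\omega(\epsilon)\le t\})$. As $t\downarrow0$, we have $\sigma(t)\to0$. Moreover $\sigma(t)/t\to0$, because $\omega(\epsilon)\le t$ implies $\epsilon/t\le\epsilon/\omega(\epsilon)$. Define
$$q(t):=t+\sup_{0<\tau\le t}\frac{\sigma(\tau)}{\tau},\qquad\psi(s):=\int_0^sq(t)\,dt .$$
Then $\psi$ is strictly increasing and strictly convex, $\psi(s)/s\to0$ as $s\downarrow0$, and $\psi(2t)\ge tq(t)>\sigma(t)$.

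Take $G$ from Lemma 3.2 and let $F(s,y):=(G(s,y),-s)$. The slopes of the $L_n$ are positive and bounded, so $G$ is finite, convex and Lipschitz on $\mathbb R^2$. Write $\lambda=(\alpha,1-\alpha)$.

If $\alpha=0$, the scalarization is sharp, with solution set $T\cap\{s=1\}$. If $0<\alpha<1$, then $\alpha\psi(r_n)-(1-\alpha)r_n<0$ for large $n$, and Lemma 3.2(b) applies.

Let $\alpha=1$. For $(s,y)\in T$ with $r_n\le s\le2r_n$, we have $G(s,y)\ge\psi(r_n)\ge\psi(s/2)$. Hence $S_{e_1}=\{(0,0)\}$. If $G(s,y)\le\epsilon\le1$, then
$$\psi(s/2)\le\epsilon\le\sigma(\omega(\epsilon))<\psi(2\omega(\epsilon)).$$
Therefore $h_{e_1}(\epsilon)\le4\sqrt2\,\omega(\epsilon)$.

By Proposition 2.1, $W\subset\{y=0\}\cup\{s=1\}$. Also $(r_n,0)\in W$, since $s>r_n$ implies $G(s,y)\ge L_n(s)>G(r_n,0)$. Lemma 3.2(a) now gives (8).

(b) For $k\ge0$, take a nonnegative $C^\infty$ function $\chi_k$ that is positive exactly on $(r_{k+1},2r_k)$. Scale it so that its derivatives of orders $0,\dots,k$ are bounded by $2^{-k-4}\epsilon_k$. Then $\gamma:=\sum_k\chi_k$ is $C^\infty$ and positive exactly on $(0,2)$. It satisfies $0\le\gamma\le1/8$ everywhere and $\gamma\le\epsilon_n$ on $[0,r_n]$.

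Let $c''=\gamma$ with $c(0)=c'(0)=0$. Let $\theta$ be a convex $C^\infty$ function that vanishes on $[-1,1]$ and has $\theta''(y)\ge y^2$ for $|y|\ge2$. We modify Example 3.2 of [2] by setting
$$F(s,y):=\big(s^2,\ (s-1)^2+c(s)y^2+\theta(y)\big).$$
The second component is convex on $\mathbb R^2$ by Proposition B.1. For $\lambda=(1-t,t)$,
$$g_\lambda(s,y)=(s-t)^2+t\big(c(s)y^2+\theta(y)\big).$$
If $t=0$, then $S_\lambda=\{0\}\times\mathbb R$ and $h_\lambda(\epsilon)=\sqrt\epsilon$. If $t>0$, then $S_\lambda=\{(t,0)\}$. For $\epsilon\le t^2/4$, the points of $S_\lambda(\epsilon)$ satisfy
$$|s-t|\le\sqrt\epsilon,\qquad y^2\le\frac{\epsilon}{t\,c(t/2)}.$$
So $h_\lambda(\epsilon)=O(\sqrt\epsilon)$ in all cases. Finally, $W=(\{0\}\times\mathbb R)\cup([0,1]\times\{0\})$ and $c(r_n)r_n^2\le\epsilon_n$, which gives (8). □

Theorems 3.1 and 3.2 answer the question posed in the introduction.

**Corollary 3.1** *Suppose that $\omega$ is a rate. Let $\mathcal C_\omega$ be the class of CVOPs such that $S_\lambda\ne\emptyset$ and $h_\lambda=O(\omega)$ for every $\lambda\in\Lambda$. The following are equivalent.*

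(i) $\liminf\omega(\epsilon)/\epsilon<\infty$.

(ii) *Every problem in $\mathcal C_\omega$ has $H=O(\omega)$.*

(iii) *There is a rate $\rho$ such that every problem in $\mathcal C_\omega$ with $l=m=2$ has $M=O(\rho)$.*

*Proof* Under (i), all scalarizations of a problem in $\mathcal C_\omega$ are sharp by Proposition 2.2. Then (6) gives $H\le\max_{\lambda\in V}h_\lambda=O(\omega)$. By (1), (ii) implies (iii). If (i) fails, then Theorem 3.2(a), applied with $\sqrt\rho$ in place of $\rho$, rules out any $\rho$ in (iii). □

The distinction made in [2] between convexity on $X$ and convexity on the whole space matters for Theorem 3.1.

*Example 3.2* Apply Lemma 3.2 to $\psi(s)=-\sqrt s$, and let $F(s,y)=(G(s,y),s)$ on $X=T$. Both objectives are continuous and convex on the compact set $T$. The scalarization with weight $e_2$ is sharp, with solution set $\{(0,0)\}$. All the others are sharp by Lemma 3.2(b), and $W\subset\{y=0\}$. Since $L_n$ has negative slope, $(r_n,0)\in W$. Thus (8) and (9) hold, although every scalarization is sharp.

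We now consider the converse direction. Even the best possible behavior of $(\mathcal P)$ does not make a single scalarization well-posed.

*Example 3.3* Let $F(s,y,z)=(s^2,(s-1)^2)$ on the closed convex set
$$X=\big\{(s,y,z):0\le s\le1,\ z\ge0,\ -\sqrt{(1-s)z}\le y\le\sqrt{sz}\,\big\}.$$
Here $S_\lambda$ is the slice $s=\lambda_2$, so $W=X$ and $H\equiv0$. For $s>\lambda_2$, the distance from $(s,\sqrt{sz},z)$ to $S_\lambda$ tends to infinity with $z$. For $s<\lambda_2$, the same is true of $(s,-\sqrt{(1-s)z},z)$. Hence $h_\lambda(\epsilon)=\infty$ for all $\lambda\in\Lambda$ and $\epsilon>0$.

Our last theorem describes all possibilities between this example and well-posedness at every weight. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. We encode such a set by a sequence of continuous functions, as in the theorem of Hahn and Sierpiński on sets of convergence; see [15, Sect. 23].

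**Theorem 3.3** *Suppose that $l\ge2$, $m\ge l+1$ and $A\subset\Lambda$. The following are equivalent.*

(i) *$A$ is an $F_{\sigma\delta}$ set.*

(ii) *There is a CVOP with $l$ objectives and $m$ variables, with $S_\lambda\ne\emptyset$ for all $\lambda\in\Lambda$, such that $(\mathcal P(\lambda))$ is well-posed exactly when $\lambda\in A$.*

(iii) *There is a problem as in (ii) that, in addition, is well-posed, satisfies (3), and has $H(\epsilon)\le(4\epsilon)^{1/3}$ for all $\epsilon\ge0$.*

*Proof* Clearly (iii) implies (ii). Assume (ii). The finite concave function $v$ is lower semicontinuous on the simplex [16, Theorem 10.2], so $\lambda\mapsto g_\lambda(x)$ is upper semicontinuous. The map $\lambda\mapsto S_\lambda$ has a closed graph, so $\lambda\mapsto\operatorname{dist}(x,S_\lambda)$ is lower semicontinuous. Therefore the sets
$$O_{jk}:=\bigcup_{x\in X}\{\lambda\in\Lambda:g_\lambda(x)<1/k,\ \operatorname{dist}(x,S_\lambda)>1/j\}$$
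are open in $\Lambda$. Since $\Lambda\setminus A=\bigcup_j\bigcap_kO_{jk}$, we obtain (i).

Now assume (i). Write $\Lambda\setminus A=\bigcup_{j\ge1}\bigcap_{k\ge1}U_{jk}$, where the sets $U_{jk}$ are open in $\Lambda$ and decrease with $k$. It suffices to prove (iii) for $m=l+1$, since further variables can be constrained to be zero.

*Step 1: a family of balls.* Fix $j,k$, and put $d(\lambda):=\min\{1,\operatorname{dist}(\lambda,\Lambda\setminus U_{jk})\}$, with $d\equiv1$ if $U_{jk}=\Lambda$. For each $i\ge0$, take finitely many open balls of $\Lambda$ of radius $2^{-i-2}/(jk)$, centered in the compact set $\{2^{-i-1}\le d\le2^{-i}\}$, such that the concentric balls of half the radius cover this set.

On these balls we have $2^{-i-2}<d<2^{-i+1}$. So the balls chosen for $(j,k)$ lie in $U_{jk}$, each point belongs to finitely many of them, and the half-size balls cover $U_{jk}$.

List the balls for all pairs $(j,k)$ in one sequence $B(z_n,\delta_n)$, $n=1,2,\dots$, which may be finite or empty. If the $n$th ball was chosen for $(j,k)$, put
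$$q_n(s):=\frac1j\Big(1-\frac{\|s-z_n\|^2}{\delta_n^2}\Big),\qquad \eta_n:=j\delta_n^2 .$$
Then $q_n\le1$, $\delta_n\le1/4$ and $\delta_n^2\le\eta_n\le1$. The construction has two consequences.

(P1) If $\lambda\in A$ and $\delta>0$, then $q_n(\lambda)>\delta$ for only finitely many $n$. Indeed, this inequality requires $j<1/\delta$ and $\lambda\in B(z_n,\delta_n)$. For each $j$, the point $\lambda$ lies in only finitely many $U_{jk}$.

(P2) If $\lambda\in\bigcap_kU_{jk}$, then there are indices $n$ with $q_n(\lambda)\ge3/(4j)$ and $\delta_n$ arbitrarily small.

*Step 2: the problem.* Identify the affine hull of $\Lambda$ isometrically with $\mathbb R^{l-1}$. The variables are a point $s$ of this hull and a point $w\in\mathbb R^2$. Put
$$C:=\{w:w_2\ge w_1^2\},\qquad X:=\Lambda\times C .$$
With $t_n:=16n^2$, define
$$L_n(w):=\frac{w_2-2t_nw_1+t_n^2}{2t_n}=\frac{(w_2-w_1^2)+(w_1-t_n)^2}{2t_n}.$$
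This affine function is $2$-Lipschitz, is nonnegative on $C$, and vanishes at $p_n:=(t_n,t_n^2)$. Set
$$\Phi(s,w):=\max\Big\{0,\ \sup_n\eta_n\big(q_n(s)-L_n(w)\big)\Big\},\qquad f_i(s,w):=\|s-e_i\|^2+\Phi(s,w).$$

We have $\Phi\le1+2\operatorname{dist}(w,C)$, so $\Phi$ is finite everywhere. Since $\eta_nq_n(s)=\delta_n^2-\|s-z_n\|^2$, the function $\|s\|^2+\Phi$ is the supremum of $\|s\|^2$ and of affine functions with uniformly bounded slopes. Hence each $f_i$ is convex on $\mathbb R^{l+1}$ and Lipschitz on $X$.

For $s\in\Lambda$, let $C_s:=\{w\in C:L_n(w)\ge q_n(s)\text{ for all }n\}$. This set contains $0$. From $f_\lambda=\|s-\lambda\|^2+1-\|\lambda\|^2+\Phi$ and Proposition 2.1, we obtain
$$g_\lambda=\|s-\lambda\|^2+\Phi,\qquad S_\lambda=\{\lambda\}\times C_\lambda,\qquad W(\epsilon)=\{(s,w)\in X:\Phi(s,w)\le\epsilon\}. \tag{10}$$

*Step 3: distance estimates.* The intervals $J_n:=(t_n-6n-1,\,t_n+6n)$ are pairwise disjoint and lie in $(0,\infty)$. If $w\in C$ and $L_n(w)<1$, then $|w_1-t_n|<\sqrt{2t_n}<6n$.

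Let $(s,w)\in X$ with $w\notin C_s$. It follows that exactly one $n$ has $\tau:=q_n(s)-L_n(w)>0$. Moreover, $\tau\le1$ and $\Phi(s,w)=\eta_n\tau$.

The point $w':=(w_1-\tau,w_2)$ lies in $C$ and satisfies $L_n(w')=q_n(s)$. Since $w_1'\in J_n$, we have $L_k(w')\ge1$ for $k\ne n$. Thus $w'\in C_s$. Together with the Lipschitz bound on $L_n$, this gives
$$\tau/2\le\operatorname{dist}(w,C_s)\le\tau. \tag{11}$$

Since $\Lambda$ is convex and has diameter $\sqrt2$, there is $s'\in\Lambda$ with $\|s'-z_n\|=\delta_n$. Then $q_n(s')=0$, so $w\in C_{s'}$. Also $\|s-s'\|\le2\delta_n$, because $q_n(s)>0$. Both $(s,w')$ and $(s',w)$ belong to $W$, and therefore
$$\operatorname{dist}((s,w),W)^3\le\tau(2\delta_n)^2\le4\Phi(s,w).$$
By (10), $H(\epsilon)\le(4\epsilon)^{1/3}$. Well-posedness of $(\mathcal P)$ follows from (1), and (3) follows because $F$ is Lipschitz on $X$.

*Step 4: the well-posed weights.* Let $\lambda\notin A$, and take $j$ and $n$ as in (P2). By (10) and (11),
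$$g_\lambda(\lambda,p_n)=\eta_nq_n(\lambda)\le\delta_n^2,\qquad\operatorname{dist}((\lambda,p_n),S_\lambda)\ge\frac3{8j}.$$
Since $\delta_n$ can be arbitrarily small, $(\mathcal P(\lambda))$ is not well-posed.

Let $\lambda\in A$, $\delta>0$ and $(s,w)\in S_\lambda(\epsilon)$. Then $\|s-\lambda\|\le\sqrt\epsilon$. If $w\notin C_\lambda$, then (11) gives an $n$ with $\operatorname{dist}(w,C_\lambda)\le q_n(\lambda)-L_n(w)$. This bound is at most $\delta$ unless $n$ is one of the finitely many indices in (P1). For those indices it is at most
$$|q_n(\lambda)-q_n(s)|+\epsilon/\eta_n,$$
which tends to zero with $\epsilon$, uniformly over $S_\lambda(\epsilon)$. Hence $\limsup h_\lambda(\epsilon)\le\delta$. As $\delta$ was arbitrary, $(\mathcal P(\lambda))$ is well-posed. □

For example, there is a well-posed CVOP with two objectives and three variables whose scalarizations are all solvable, and are well-posed precisely at the rational weights.

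## 4 Concluding Remarks

We have determined how the principle of [1, 2] behaves quantitatively. Hausdorff convergence always passes from the scalarizations of a CVOP to the vector problem. A rate $\omega$ passes for all CVOPs exactly when $\liminf\omega(\epsilon)/\epsilon<\infty$, and in that case finitely many weights describe all the sets $W(\epsilon)$. A Hölder estimate for the vector problem therefore cannot rest on sublinear Hölder exponents for the separate weighted sums alone. It needs uniform constants or further structure of the data, and $C^\infty$ smoothness is not enough. In the other direction, when $m\ge l+1\ge3$ and all scalarizations are solvable, well-posedness of the vector problem places no additional restriction on the set of well-posed weights. We have not classified these sets for $m\le l$.

## Appendix A

The following lemma is in the spirit of Klee's criteria for polyhedrality [17]. We give a direct proof of the form needed for Theorem 3.1.

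**Lemma A.1** *Suppose that $D$ is a nonempty polytope and that $u:D\to\mathbb R$ is convex. Assume that for all $x,y\in D$ there is $t\in(0,1]$ such that $u$ is affine on $[x,x+t(y-x)]$. Then $D$ is a finite union of simplices on each of which $u$ is affine.*

*Proof* We use induction on $\dim D$, the case of dimension zero being trivial. By compactness, it suffices to cover a relative neighborhood of each $x\in D$ by finitely many such simplices in $D$. After a translation, we may assume that $x=0$ and $u(0)=0$.

For $y\in D$, the quotient $u(ty)/t$ is constant for small $t>0$. Call this constant $\varphi(y)$. As a pointwise limit of convex functions, $\varphi$ is convex on $D$. By convexity of $u$,
$$u(ty)\ge t\varphi(y)\quad\text{for }0\le t\le1. \tag{12}$$

We first show that $\varphi$ also satisfies the hypothesis of the lemma. Let $y,z\in D$. Choose $t\in(0,1/2]$ such that $u$ is affine on $[0,2ty]$. The hypothesis, applied to $ty$ and $tz$, gives $y'=y+s(z-y)$, with $s\in(0,1]$, such that $u$ is affine on $[ty,ty']$. Consider the convex function
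$$(a,b)\mapsto u(aty+bty')-a\,u(ty)-b\,u(ty')$$
on the triangle with vertices $(0,0)$, $(2,0)$ and $(0,1)$. It vanishes at the vertices, so it is nonpositive. It also vanishes at the interior point $(1/2,1/2)$, so it is identically zero. Consequently,
$$\varphi(ay+by')=\frac{a\,u(ty)+b\,u(ty')}{t}\quad\text{for }a,b\ge0,\ a+b=1.$$
Thus $\varphi$ is affine on $[y,y']$, as required.

By the induction hypothesis, the facets of $D$ not containing $0$ are finite unions of simplices $\Sigma$ on each of which $\varphi$ is affine. Choose $t\in(0,1]$ such that $u(ty)=t\varphi(y)$ at all vertices $y$ of these simplices. Let $y_1,\dots,y_k$ be the vertices of one $\Sigma$, and let $a_j\ge0$ with $\sum a_j\le1$. By (12) and convexity,
$$t\sum a_j\varphi(y_j)\le u\Big(t\sum a_jy_j\Big)\le\sum a_ju(ty_j)=t\sum a_j\varphi(y_j).$$
So $u$ is affine on the simplex $\operatorname{conv}(\{0\}\cup t\Sigma)$.

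Every ray from $0$ through another point of $D$ leaves $D$ through a facet not containing $0$. Hence these simplices cover $tD$. Since $D$ is a polytope, $tD$ is a neighborhood of $0$ in $D$. □

## Appendix B

**Proposition B.1** *The function $(s-1)^2+c(s)y^2+\theta(y)$ in the proof of Theorem 3.2(b) is convex on $\mathbb R^2$.*

*Proof* Since $0\le c''\le1/8$ and $c''$ vanishes outside $(0,2)$, we have $0\le c'\le1/4$ and
$$c'(s)^2=\int_0^s2c'(t)c''(t)\,dt\le\frac{c(s)}4.$$
The Hessian of the function is
$$\begin{pmatrix}2+c''(s)y^2&2c'(s)y\\2c'(s)y&2c(s)+\theta''(y)\end{pmatrix}.$$
Its diagonal entries are nonnegative, and its determinant is at least $4c(s)+2\theta''(y)-4c'(s)^2y^2$. For $|y|\le2$, this is at least $4c(s)-16c'(s)^2\ge0$. For $|y|\ge2$, it is at least $2y^2-y^2/4\ge0$. So the Hessian is positive semidefinite everywhere. □
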